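# Lower bounds on the turnover of Markowitz portfolios under translation invariant calibration of the covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider long-only Markowitz portfolios of $n$ assets, computed from the empirical mean of $T$ i.i.d. Gaussian returns and a calibrated covariance matrix. Their turnover is the expected $\ell_1$ distance between the portfolios given by two independent samples. We bound the worst-case turnover from below for calibrations that depend only on the centered returns.

For the model with risk parameter $k$, and calibrations that move each empirical covariance by at most $\eta$, the bound is asymptotically $\Psi(kn/(2\sqrt{\eta T}))$ for an explicit function $\Psi$. Over markets with variances at most $v$, where $v\ge\eta$, adding $\eta I$ attains this bound within the factor $\sqrt{1+4v/k^2}$. The factor disappears when the true covariance matrix replaces the empirical one. For the model with a target return, and $T$ above a logarithmic threshold, we prove a lower bound of order $\min(1,n/\sqrt T)$ with no restriction on the size of the correction.

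In both models, these calibrations need order $n^2$ observations in the worst case. We construct a calibration that also uses the empirical mean and for which order $\log^3 n$ suffices, provided that any target return is attainable with a fixed margin.

**Keywords** Markowitz model · Covariance matrix calibration · Turnover · Minimax lower bounds · Quadratic programming

## 1 Introduction

We ask how much stability a correction of the covariance matrix can give to the Markowitz portfolio [12]. Guigues [9] bounds the $\ell_1$ variation of this portfolio explicitly in terms of the variation of its inputs. He then proposes to replace the empirical covariance matrix $\hat Q$ by a nearby matrix with a better spectrum, chosen for instance in a box $\|C-\hat Q\|_\infty\le\eta$. Applied to $C=\hat Q+\eta I$, his bounds guarantee stable portfolios when the sample size $T$ is much larger than $n^2\log n$. By contrast, the risk of a long-only portfolio is already controlled when $T$ is much larger than $\log n$ [8]. One could hope that a finer analysis or a better calibration would close this gap. We show that, for calibrations of the kind considered in [9], at most the factor $\log n$ can be gained.

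Section 2 describes the models and the class of translation invariant calibrations. These may be discontinuous or randomized, and may know the true covariance matrix. Section 3 contains the lower bounds. For the model with the return in the objective, Theorem 3.1 determines the asymptotic minimax turnover over the box up to the factor $\sqrt{1+4v/k^2}$, and exactly when the box is centered at the true matrix. For the model with a target return, Theorem 3.2 shows that order $n^2$ observations are needed even when the box is dropped. Section 4 shows that translation invariance is the obstacle: a calibration in the same box that uses the empirical mean is stable when $T\gg\log^3n$. All results concern i.i.d. Gaussian returns, and the two theorems take the worst case over the mean vector.

## 2 Markowitz model, calibrations and statistical framework

### 2.1 Markowitz mean-variance model

We use the notation of [9]. The risky assets have mean $\rho$ and covariance matrix $Q$, and the risk-free return is $\rho_0>0$. The vector of ones is $\mathbf e$, the canonical basis is $(e_i)$, and $\Delta_n=\{x\ge0:\mathbf e^\top x\le1\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. Given $k>0$ and $\bar\ell=\ell-\rho_0>0$, the two main models are

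$$P(k,\rho,Q):\quad\min\{\tfrac12x^\top Qx-k\,x^\top(\rho-\rho_0\mathbf e)\ :\ x\in\Delta_n\},$$

$$P'(\ell,\rho,Q):\quad\min\{\tfrac12x^\top Qx\ :\ x^\top(\rho-\rho_0\mathbf e)\ge\bar\ell,\ x\in\Delta_n\}.$$

The third model of [9] has transaction costs. We consider it for an investor who starts with one unit of cash and buys asset $i$ at proportional cost $\nu_i\in(0,1)$. Selling is then useless, and the model reads

$$P''(\ell,\rho,Q):\quad\min\{\tfrac12x^\top Qx\ :\ \rho^\top x+\rho_0x_0\ge\ell,\ x_0=1-(\mathbf e+\nu)^\top x\ge0,\ x\ge0\}.$$

### 2.2 Calibrations and turnover

From returns $r_1,\dots,r_T$, with $T\ge2$, we form $\hat\rho=\frac1T\sum_tr_t$ and $\hat Q=\frac1T\sum_t(r_t-\hat\rho)(r_t-\hat\rho)^\top$. A *calibration* is a matrix $C\succ0$ that is a Borel function of the sample and of an independent random seed. The selected portfolio $x$ solves the Markowitz problem with inputs $(\hat\rho,C)$. We set $x=0$ if that problem is infeasible. The *turnover* is

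$$D(\rho,Q)=\mathbb E\|x-x'\|_1\in[0,2],$$

where $x'$ is an independent copy of $x$. For every deterministic portfolio $x^*$,

$$\mathbb E\|x-\mathbb Ex\|_1\le D(\rho,Q)\le2\,\mathbb E\|x-x^*\|_1.\tag{1}$$

Hence a lower bound on $D$ also bounds from below the expected distance to the true optimal portfolio.

We use the following assumptions. The first holds throughout.

**A1.** The returns are i.i.d. $\mathcal N(\rho,Q)$, with $\|Q\|_\infty\le v$ and $Q\succeq s^2I$ for some $s>0$.

**A2** (translation invariance). The calibration depends on the sample only through $r_1-\hat\rho,\dots,r_T-\hat\rho$.

**A3** (box). $\|C-\hat Q\|_\infty\le\eta$.

*Comments on the assumptions.* A2 says that $C$ is unchanged when the same vector is added to all observations. It holds for the calibrations of [9] and for shrinkage estimators such as [11], as long as their tuning parameters and test portfolios are not chosen from $\hat\rho$. A3 is the constraint under which [9] maximizes the smallest eigenvalue or minimizes the condition number.

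Under A1 and A2, the matrix $C$ is independent of $\hat\rho\sim\mathcal N(\rho,Q/T)$, and its law does not depend on $\rho$. For fixed $Q$, the mean portfolio $F(\rho)=\mathbb Ex$ is therefore a Gaussian convolution of a bounded function. In particular, $F$ is continuous.

### 2.3 Two comparison lemmas

Let $G$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For an integrable $X\ge0$ with tail $u(t)=\mathbb P(X>t)$ and an independent copy $X'$, we have

$$\mathbb EX=\int_0^\infty u,\qquad\Gamma(X):=\mathbb E|X-X'|=2\int_0^\infty u(1-u).$$

For $X=(a+G)_+$, these two quantities are

$$m(a)=\int_{-\infty}^a\Phi,\qquad d(a)=2\int_{-\infty}^a\Phi(1-\Phi).$$

**Definition 2.1** Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi(m(a))=d(a)$. For $\theta>0$, put $\Psi(\theta)=\theta\,\psi(1/\theta)$.

Since $\psi'(m(a))=2(1-\Phi(a))$, the function $\psi$ is increasing and concave, with $\psi'(0)=2$ and $\psi(\infty)=2/\sqrt\pi$. Thus $\Psi$ is nondecreasing, $\Psi(\theta)\sim2\theta/\sqrt\pi$ as $\theta\to0$, and $\Psi(\theta)\to2$ as $\theta\to\infty$. Moreover,

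$$\Psi(c\theta)\ge c\,\Psi(\theta)\quad(0<c\le1),\qquad\Psi(\theta)\ge\Psi(1)\min(1,\theta).\tag{2}$$

The next two lemmas compare a random weight with a truncated Gaussian of the same mean.

**Lemma 2.1** *If $X\ge0$ is a $\tau$-Lipschitz function of a standard Gaussian vector, then $\Gamma(X)\le\tau\psi(\mathbb EX/\tau)$.*

*Proof* We may assume $\mathbb EX=\tau m(a)>0$. Let $u_*(t)=\Phi(a-t/\tau)$ be the tail of $\tau(a+G)_+$, so that $\int u=\int u_*$.

The Gaussian isoperimetric inequality [3] states that the $r$-neighborhood of a set of measure $\Phi(z)$ has measure at least $\Phi(z+r)$. Applied to the sets $\{X\le t\}$, it shows that $\Phi^{-1}(u(t))+t/\tau$ is nonincreasing. Hence there is $t_0\in[0,\infty]$ such that $u\ge u_*$ before $t_0$ and $u\le u_*$ after $t_0$. As $u_*$ decreases,

$$\int(u^2-u_*^2)\ge2\int u_*(u-u_*)\ge2u_*(t_0)\int(u-u_*)=0.$$

This gives $\Gamma(X)\le\tau d(a)$. □

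**Lemma 2.2** *Let $X=h(G,\omega)\in[0,1]$, where $\omega$ is independent of $G$. Suppose that each $h(\cdot,\omega)$ is continuous, nondecreasing and affine on each of finitely many intervals covering $\mathbb R$, with slope $h'$. Suppose also that $\mathbb P(X=0)>0$. For $\tau>0$, put $\delta=\mathbb P(X>0,\ h'<\tau)$. Then*

$$\Gamma(X)\ge\tau\psi(\mathbb EX/\tau)-3\tau\delta.$$

*Proof* We may assume $p=\mathbb P(X>0)=\Phi(a)\in(0,1)$. Let $\mathcal I=\varphi\circ\Phi^{-1}$. Every event $A$ satisfies $\mathbb E[G1_A]\le\mathcal I(\mathbb P(A))$, since for a given probability the left side is largest on an upper tail of $G$.

Define a measure on $(0,\infty)$ by $\mu(B)=\mathbb P(X\in B,\ h'\ge\tau)$. For $0\le t_1<t_2$, apply the identity $\mathbb Ef'(G)=\mathbb E[Gf(G)]$, conditionally on $\omega$, to $f=\int_{t_1}^{t_2}1_{\{X>t\}}dt$. We get

$$\tau\mu((t_1,t_2))\le\mathbb E[h'1_{\{t_1<X<t_2\}}]=\int_{t_1}^{t_2}\mathbb E[G1_{\{X>t\}}]\,dt\le\int_{t_1}^{t_2}\mathcal I(u(t))\,dt.$$

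Thus $\tau\mu(dt)\le\mathcal I(u(t))\,dt$, and $\mu$ has no atoms. Also $\mu((t_1,t_2])\le u(t_1)-u(t_2)$. It follows that the image of $\mu$ under the monotone map $u$ is dominated by Lebesgue measure on $[0,p]$. Its total mass is $p-\delta$.

Let $w(y)=2y(p-y)/\mathcal I(y)$ on $(0,p]$, with $w(0)=0$. The concavity of $\mathcal I$ gives $\mathcal I(y)\ge\sqrt{2/\pi}\min(y,1-y)$, so $0\le w\le3$. Consequently,

$$\Gamma(X)-2(1-p)\mathbb EX=\int_0^\infty w(u)\,\mathcal I(u)\,dt\ge\tau\int w(u)\,d\mu\ge\tau\int_0^pw-3\tau\delta.$$

The substitution $y=\Phi(z)$ gives $\int_0^pw=d(a)-2(1-p)m(a)$. Therefore

$$\Gamma(X)\ge\tau\big[d(a)+2(1-p)\big(\mathbb EX/\tau-m(a)\big)\big]-3\tau\delta.$$

The bracket is the tangent to $\psi$ at $m(a)$, evaluated at $\mathbb EX/\tau$. By concavity, it is at least $\psi(\mathbb EX/\tau)$. □

## 3 Lower bounds for translation invariant calibrations

The sensitivity of the portfolio to the means is studied in [2, 9, 15], and the fragility of long-only minimum variance portfolios in [14]. High-dimensional effects for empirical inputs are analysed in [6]. These works treat a given matrix or particular estimators. Pav [16] bounds the signal-noise ratio of a whole class of portfolio estimators, under directional independence assumptions. Epasto et al. [7] prove Lipschitz lower bounds, logarithmic in $n$, for approximate maximization of a linear function over the simplex.

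Our bounds concern the weights themselves and hold for every calibration in the stated class. An unstable example for each fixed matrix would not prove them, because $C$ is random and the unfavorable mean must be chosen before $C$ is drawn.

### 3.1 Minimax turnover for problem $P$

We first show that almost every asset held reacts to its own mean nearly as fast as it would with a diagonal matrix, or faster. The use of the face-by-face Jacobian together with Stein's identity [17] is familiar from constrained regression [13].

**Lemma 3.1** *Let $C\succ0$, and let $x(c)$ minimize $\frac12x^\top Cx-c^\top x$ over $\Delta_n$. There are numbers $J_{ii}(c)\ge0$ such that:*

(i) *The map $c_i\mapsto x_i(c)$ is continuous and piecewise affine, with slope $J_{ii}(c)$ outside finitely many points.*

(ii) *For $M>0$ and an integer $q\ge2$, fewer than $q$ indices satisfy all of $x_i(c)>0$, $C_{ii}\le M$ and $J_{ii}(c)<(1-1/q)^2/M$.*

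(iii) *If $c_i<-\|C\|_\infty$, then $x_i(c)=0$. If $c_i>\|C\|_\infty$, then $\mathbf e^\top x(c)=1$.*

*Proof* Strong convexity makes $x(\cdot)$ Lipschitz. Let $\mathcal F$ be a face of $\Delta_n$, with direction space $V$ and normal cone $N_{\mathcal F}$. The set of $c$ with $x(c)\in\operatorname{ri}\mathcal F$ is the convex set $C\operatorname{ri}\mathcal F+N_{\mathcal F}$. On this set, $x(c)$ is the minimizer over the affine hull of $\mathcal F$. It is therefore affine in $c$, with linear part

$$Jy=\arg\min_{z\in V}\ \tfrac12z^\top Cz-y^\top z.$$

The value of this minimum is $-\frac12y^\top Jy$. Hence $J_{ii}\ge0$, and $J_{ii}\ge z_i^2/z^\top Cz$ for every nonzero $z\in V$. There are finitely many faces, which proves (i).

For (ii), let $B$ be a set of $q$ indices with $x_i(c)>0$ and $C_{ii}\le M$, and let $e_B=\sum_{i\in B}e_i$. For $i\in B$, the vector $z^i=e_i-e_B/q$ belongs to $V$, and

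$$\sum_{i\in B}(z^i)^\top Cz^i=\sum_{i\in B}C_{ii}-\frac{e_B^\top Ce_B}{q}\le qM.$$

So some $i\in B$ has $J_{ii}\ge(1-1/q)^2/M$.

Finally, (iii) follows from the optimality conditions and $\|Cx\|_\infty\le\|C\|_\infty$ on $\Delta_n$. □

**Proposition 3.1** *Consider problem $P$ under* A1 *and* A2*. Let $M>0$, let $q\ge2$ be an integer, and put $N=\mathbb E\,\#\{i:C_{ii}>M\}$. If $0<\tau\le(1-1/q)^2\,ks/(M\sqrt T)$, then for every $\rho$,*

$$D(\rho,Q)\ge\sum_{i=1}^n\tau\psi(\mathbb Ex_i/\tau)-3\tau(q+N).\tag{3}$$

*Moreover,*

$$\sup_\rho D(\rho,Q)\ge\Psi(n\tau)-3\tau(q+N).\tag{4}$$

*Proof* Put $\sigma=s/\sqrt T$. We can write $\hat\rho=\rho+\sigma g+\zeta$, where $g\sim\mathcal N(0,I)$, $\zeta\sim\mathcal N(0,(Q-s^2I)/T)$ and $C$ are independent. Apply Lemma 2.2 to $X=x_i$, with $G=g_i$ and with $\omega$ collecting all the other variables. Its hypotheses hold by Lemma 3.1(i) and (iii), and the slope is $k\sigma J_{ii}$. By Lemma 3.1(ii), the exceptional probabilities satisfy $\sum_i\delta_i\le q+N$. Since $D=\sum_i\Gamma(x_i)$, this proves (3).

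We now show that every $y>0$ with $\mathbf e^\top y<1$ is a mean portfolio. The laws of $C$ and $\hat\rho-\rho$ do not depend on $\rho$. By Lemma 3.1(iii), there is therefore $R>0$ such that

$$\rho_i=\rho_0-R\ \Rightarrow\ F_i(\rho)<y_i,\qquad\rho_i=\rho_0+R\ \Rightarrow\ \mathbf e^\top F(\rho)>\mathbf e^\top y.$$

Consider the map that sends $\rho$ to the projection of $\rho+y-F(\rho)$ onto the cube $\rho_0\mathbf e+[-R,R]^n$. By Brouwer's theorem, it has a fixed point in the cube. By the first implication, no coordinate of this point is at its lower bound, and hence $F(\rho)\le y$. The second implication then excludes the upper bounds. The point is interior, so $F(\rho)=y$.

Letting $y\to\mathbf e/n$ in (3) gives (4). □

Let $\mathcal R(n,T)$ be the infimum, over calibrations satisfying A2 and A3, of

$$\sup\{D(\rho,Q):\ \rho\in\mathbb R^n,\ Q\succ0,\ \|Q\|_\infty\le v\}.$$

Let $\mathcal R^\circ(n,T)$ be the same quantity when the calibration may also use $Q$, and A3 is replaced by $\|C-Q\|_\infty\le\eta$.

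**Theorem 3.1** *Consider problem $P$. Fix $k>0$ and $0<\eta\le v$, and put $\theta=\dfrac{kn}{2\sqrt{\eta T}}$. As $\min(n,T)\to\infty$,*

$$(1-o(1))\,\Psi(\theta)\le\mathcal R(n,T)\le(1+o(1))\,\Psi\Big(\theta\sqrt{1+4v/k^2}\Big),\tag{5}$$

$$\mathcal R^\circ(n,T)=(1+o(1))\,\Psi(\theta).\tag{6}$$

*The lower bounds already hold for $Q=\eta I$. The upper bounds hold for $C=\hat Q+\eta I$ and $C=Q+\eta I$ respectively.*

*Proof* *Lower bounds.* Take $Q=\eta I$, $s=\sqrt\eta$, $\varepsilon=T^{-1/3}$, $M=\eta(2+\varepsilon)$ and $q=\lceil\sqrt n\rceil$. The variable $T\hat Q_{ii}/\eta$ is $\chi^2_{T-1}$, so Chebyshev's inequality gives $\mathbb P(\hat Q_{ii}>\eta(1+\varepsilon))\le2\varepsilon$. With either box, it follows that $N\le2\varepsilon n$. Put

$$\delta=\frac{3(q+2\varepsilon n)}{n}\to0,\qquad c=\frac{(1-1/q)^2}{1+\varepsilon/2}\to1,\qquad\theta'=\min(c\theta,\delta^{-1/2}).$$

The value $\tau=\theta'/n$ is admissible in (4), so $\sup_\rho D\ge\Psi(\theta')-\delta\theta'$. When $\delta\le1$, (2) and $\Psi\le2$ give

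$$\delta\theta'\le\sqrt\delta\min(1,\theta')\le\sqrt\delta\,\frac{\Psi(\theta')}{\Psi(1)},\qquad\Psi(\theta')\ge\min\Big(c,\frac{\Psi(\delta^{-1/2})}2\Big)\Psi(\theta).$$

Both lower bounds follow.

*Upper bound in* (5). If $T<n^{3/2}$, then $\theta\to\infty$ and the bound $D\le2$ suffices. Assume $T\ge n^{3/2}$ and let $A=Q^{1/2}$. Jointly in law,

$$\hat\rho=\rho+Ag/\sqrt T,\qquad\hat Q=AZ^\top ZA/T,$$

where $g\in\mathbb R^n$ and $Z\in\mathbb R^{(T-1)\times n}$ have independent standard normal entries. By [4, Theorem II.13], all singular values of $Z$ are within $\sqrt n+t$ of $\sqrt{T-1}$ with probability at least $1-2\exp(-t^2/2)$. Now put $\varepsilon=(1+\sqrt n+T^{1/4})/\sqrt T\to0$. Let $\mathcal G$ be the set of $(g,Z)$ for which the singular values of $Z/\sqrt T$ lie in $[1-\varepsilon,1+\varepsilon]$. Its complement has probability at most $2\exp(-\sqrt T/2)$.

Take two points $(g_1,Z_1)$ and $(g_2,Z_2)$ of $\mathcal G$, with portfolios $x^1,x^2$, and let $z=x^2-x^1$. Adding the two first-order conditions gives

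$$z^\top(\hat Q_2+\eta I)z\le k\,z^\top(\hat\rho_2-\hat\rho_1)+z^\top(\hat Q_1-\hat Q_2)x^1.$$

The left side is at least

$$(1-\varepsilon)^2\|Az\|_2^2+\eta\|z\|_2^2\ge2(1-\varepsilon)\sqrt\eta\,\|Az\|_2\|z\|_2.$$

Since $\|Ax^1\|_2^2\le v$, the right side is at most

$$\frac{\|Az\|_2}{\sqrt T}\Big(k\|g_2-g_1\|_2+2(1+\varepsilon)\sqrt v\,\|Z_2-Z_1\|_F\Big).$$

So the portfolio is $\tau$-Lipschitz on $\mathcal G$ for the Euclidean norms, with

$$\tau=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\sqrt{k^2+4v}}{2\sqrt{\eta T}}.$$

Extend it to the whole space with the same constant by Kirszbraun's theorem, and project onto $\Delta_n$. Call the result $\tilde x$. By Lemma 2.1, and because $\psi$ is concave and increasing,

$$\sum_i\Gamma(\tilde x_i)\le\sum_i\tau\psi(\mathbb E\tilde x_i/\tau)\le\Psi(n\tau).$$

As $\tilde x=x$ on $\mathcal G$, we get $D\le\Psi(n\tau)+8\exp(-\sqrt T/2)$. The last term is $o(\Psi(\theta))$, and (5) follows from (2).

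*Upper bound in* (6). For $C=Q+\eta I$, the same computation has no $Z$ term and holds everywhere with $\varepsilon=0$. The portfolio is then $(\theta/n)$-Lipschitz in $g$, so $D\le\Psi(\theta)$ for all $n$ and $T$. □

*Remark 3.1* By (2), the two sides of (5) differ asymptotically by a factor at most $\sqrt{1+4v/k^2}$. This is less than $1.02$ when $k=1/2$ and the volatilities over the investment period are at most $5\%$. In that case, no calibration satisfying A2 and A3 improves the asymptotic worst-case turnover of $\hat Q+\eta I$ by more than $2\%$. For small $\theta$, the lower bound is approximately $kn/\sqrt{\pi\eta T}$.

### 3.2 Lower bounds for problems $P'$ and $P''$

Problem $P$ requires some restriction on $C$, since a huge multiple of $I$ makes the portfolio vanish. Problem $P'$ is unchanged when $C$ is rescaled, and here we need no restriction.

**Theorem 3.2** *Consider problem $P'$ under* A1*, with $n\ge100$ and $T\ge200\,v\,\bar\ell^{-2}\log(40n^2)$. For every such $Q$ and every calibration satisfying* A2*, there is $\rho$ with $\max_i\rho_i\ge\ell+\bar\ell/2$ such that*

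$$D(\rho,Q)\ge c_0\min\Big(1,\frac{n\,s}{\bar\ell\sqrt T}\Big),\tag{7}$$

*where $c_0>0$ is an absolute constant.*

The proof is in the Appendix. It gives $c_0=2^{-37}$, a value we have not tried to optimize.

The unfavorable mean exceeds the target by the fixed margin $\bar\ell/2$, so the instability does not come from near infeasibility. With such a margin, [9, Theorem 3.2] shows that the turnover for $\hat Q+\eta I$ tends to zero when $T/(n^2\log n)\to\infty$. For fixed $s$, $v$ and $\bar\ell$, (7) shows that no translation invariant calibration improves this sample size by more than the logarithm.

**Corollary 3.1** *Under the same assumptions, consider problem $P''$ starting from cash. Then* (7) *holds with constant $c_0/4$, for some $\rho$ with $\max_i\rho_i/(1+\nu_i)\ge\ell+\bar\ell/2$.*

*Proof* Let $L=\operatorname{diag}(1+\nu_i)$. Then $Lx$ solves $P'(\ell,L^{-1}\hat\rho,L^{-1}CL^{-1})$. The returns $L^{-1}r_t$ satisfy A1 with $s/2$ and $v$, and the new calibration satisfies A2. It remains to apply Theorem 3.2 and to use $\|x-x'\|_1\ge\frac12\|Lx-Lx'\|_1$. □

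## 4 A stable calibration that uses the mean

We now show that A2 cannot be removed. The construction combines two known ideas. The first is that constraints or penalties on the weights act as corrections of the covariance matrix [5, 10]. The second is that nonquadratic smoothing over the simplex costs only a logarithm, as in [7].

**Proposition 4.1** *Let $n\ge3$ and let* A1 *hold. For each of $P$ and $P'$, there is a calibration satisfying* A3 *such that:*

(i) *For $P$, we have $D(\rho,Q)\le K(\log^3n/T)^{1/2}$ for all $\rho$, where $K=K(k,\eta,v)$.*

(ii) *For $P'$, we have $D(\rho,Q)\le K(\log^3n/T)^{1/4}$ whenever $\max_i\rho_i\ge\ell+2\kappa$ with $\kappa>0$, where $K=K(\kappa,\eta,v)$.*

*Proof* Let $p\in(1,2]$ be the exponent conjugate to $2\log n$, and put $H(x)=\frac\eta4\|x\|_p^2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [1]. With Hölder's inequality, this gives

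$$(\nabla H(x')-\nabla H(x))^\top(x'-x)\ge\alpha\|x'-x\|_1^2,\qquad\alpha=\frac{\eta}{11\log n}.$$

Let $x$ solve the Markowitz problem with inputs $(\hat\rho,\hat Q)$ and with $H$ added to the objective. If $x=0$, or if the problem is infeasible, take $C=\hat Q+\eta I$. Otherwise put $w_i=(x_i/\|x\|_p)^{p-1}\in[0,1]$ and

$$C=\hat Q+\frac\eta2\Big(ww^\top+I-\frac{xx^\top}{\|x\|_2^2}\Big).$$

Then A3 holds, and $C\succ0$ because $w^\top x=\|x\|_p>0$. In both cases $Cx=\hat Qx+\nabla H(x)$. By the first-order conditions, $x$ is thus the portfolio selected with the calibration $C$.

The rest follows the argument of [9, Appendix]. For two samples, put $z=x'-x$, $\bar\rho=\hat\rho-\rho_0\mathbf e$, $E_Q=\|\hat Q'-\hat Q\|_\infty$ and $E_\rho=\|\hat\rho'-\hat\rho\|_\infty$. The optimality conditions read

$$(y-x)^\top(Cx-\lambda\bar\rho)\ge0\quad\text{for all }y\in\Delta_n.\tag{8}$$

Here $\lambda=k$ for $P$, and $\lambda\ge0$ is the multiplier of the return constraint for $P'$. Adding (8) for the two samples and using $\hat Q'\succeq0$, we get

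$$\alpha\|z\|_1^2\le E_Q\|z\|_1+z^\top(\lambda'\bar\rho'-\lambda\bar\rho).$$

For $P$, this gives $\alpha\|z\|_1\le E_Q+kE_\rho$.

For $P'$, both empirical means have a component at least $\ell+\kappa$, except with probability at most $2v/(\kappa^2T)$. Taking the corresponding $e_i$ in (8) gives $\lambda\le(\|\hat Q\|_\infty+\eta)/\kappa$, and likewise for $\lambda'$. The return constraints are active, so

$$z^\top(\lambda'\bar\rho'-\lambda\bar\rho)=(\hat\rho'-\hat\rho)^\top(\lambda x'-\lambda'x).$$

Hence $\alpha\|z\|_1^2\le2E_Q+(\lambda+\lambda')E_\rho$.

Both claims are trivial if $T<\log n$. Otherwise, the Gaussian and Bernstein tail bounds with a union bound show that the $L^2$ norms of $\|\hat\rho-\rho\|_\infty/\sqrt v$ and $\|\hat Q-Q\|_\infty/v$ are $O(\sqrt{\log n/T})$. Taking expectations and using the Cauchy–Schwarz inequality proves (i) and (ii). □

## 5 Conclusion

For Gaussian returns and worst-case means, the sample size $n^2\log n$ that follows from [9] is optimal up to the logarithm among translation invariant calibrations. For $P$, this holds within the entrywise box, and adding $\eta I$ is asymptotically minimax up to the factor $\sqrt{1+4v/k^2}$. For $P'$, the lower bound holds however large the correction is, and it extends to $P''$ starting from cash. A calibration that uses the empirical mean reduces the sample size to $\log^3n$ for $P$ and $P'$.

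We have not determined whether the factor $\sqrt{1+4v/k^2}$ in (5) can be removed, or the sharp constant for $P'$.

## Appendix

We prove Theorem 3.2. Put $b=(\hat\rho-\rho_0\mathbf e)/\bar\ell$, so that the return constraint reads $b^\top x\ge1$. Set

$$\sigma=\frac{s}{\bar\ell\sqrt T},\qquad\varepsilon=2^{-35}\min(1,n\sigma),\qquad y^j=\frac{e_j}4+\frac{\mathbf e}{4n}\quad(j=1,\dots,n).$$

The first lemma shows that no fixed matrix can keep the portfolio near more than half of the targets $y^j$. The second shows that each target is a mean portfolio.

For $C\succ0$, let $\gamma$ be its $\lfloor n/4\rfloor$-th smallest eigenvalue. Call $j$ *exposed* for $C$ if $x^\top Cx\ge\gamma/64$ whenever $\|x-y^j\|_1\le\varepsilon$.

**Lemma A.1** *Let $C\succ0$ be deterministic. At least $n/2$ indices are exposed. If $j$ is exposed, then for every $\rho$ the portfolio selected with $C$ satisfies $\mathbb P(\|x-y^j\|_1\le\varepsilon)\le1/2$.*

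*Proof* Let $E$ be spanned by orthonormal eigenvectors for the $\lfloor n/4\rfloor$ smallest eigenvalues, and let $\Pi$ be the orthogonal projector onto $E$. Since $\sum_j\|\Pi e_j\|_2^2\le n/4$, at least $n/2$ indices satisfy $\|\Pi e_j\|_2^2\le1/2$. For such $j$, and $\|x-y^j\|_1\le\varepsilon$,

$$\|(I-\Pi)x\|_2\ge\frac1{4\sqrt2}-\frac1{4\sqrt n}-\varepsilon\ge\frac18.$$

Since $x^\top Cx\ge\gamma\|(I-\Pi)x\|_2^2$, these indices are exposed.

Now fix an exposed $j$ and put $d=\lceil n/8\rceil$. For each $S\subset\{1,\dots,n\}$ that omits at most $n/10$ indices, fix a $d$-dimensional subspace

$$V_S\subset\{z\in E:\ \operatorname{supp}z\subset S,\ z^\top Cy^j=0\}.$$

This is possible because $\lfloor n/4\rfloor-n/10-1\ge n/8$. Let $\Pi_S$ be the orthogonal projector onto $V_S$. As $V_S\subset E$, the operator norm of $\Pi_SC$ is at most $\gamma$.

Suppose that the selected portfolio satisfies $\|x-y^j\|_1\le\varepsilon$. Then $x\ne0$, so the problem is feasible. Moreover $\mathbf e^\top x<1$, and $S=\operatorname{supp}x$ omits at most $4\varepsilon n\le n/10$ indices. We have $b^\top x=1$, since otherwise $x$ could be scaled down. The KKT conditions give $(Cx)_i=\lambda b_i$ for $i\in S$, and hence $\lambda=x^\top Cx\ge\gamma/64$. Therefore

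$$\Pi_Sb=\lambda^{-1}\Pi_SC(x-y^j)\in K_S:=\operatorname{conv}\Big\{\pm\frac{64\varepsilon}\gamma\,\Pi_SCe_i:\ 1\le i\le n\Big\}.$$

The deterministic set $K_S$ contains $0$ and is generated by $2n$ points of norm at most $64\varepsilon$. By Carathéodory's theorem, it is covered by at most $4^n$ simplices, each spanned by $0$ and $d$ of these points. By Hadamard's inequality, each simplex has $d$-dimensional volume at most $(64\varepsilon)^d/d!$.

The Gaussian vector $\Pi_Sb$ has covariance at least $\sigma^2I$ on $V_S$, so its density is at most $(\sigma\sqrt{2\pi})^{-d}$. We sum over the at most $2^n$ sets $S$, and use $n\le8d$ and $d!\ge(d/3)^d$:

$$\mathbb P(\|x-y^j\|_1\le\varepsilon)\le8^n\Big(\frac{192\,\varepsilon}{\sqrt{2\pi}\,\sigma d}\Big)^d\le\Big(\frac{2^{34}\varepsilon}{n\sigma}\Big)^d\le\frac12.\qquad\square$$

**Lemma A.2** *Under the assumptions of Theorem 3.2, for each $j$ there is $\rho$ with $\max_i\rho_i\ge\ell+\bar\ell/2$ and $F(\rho)=y^j$.*

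*Proof* Let $R>2$. For $h\in[3/2,R]$ and $w\ge0$ with $\mathbf e^\top w=1$, define $\rho(h,w)$ by

$$\frac{\rho_i-\rho_0}{\bar\ell}=h-10nR\Big(1-\frac{w_i}{\|w\|_\infty}\Big).$$

The largest of these numbers is $h\ge3/2$, so $\rho(h,w)$ has the required margin. We write $F$ for $F(\rho(h,w))$.

Let $\Omega=\{\|b-\mathbb Eb\|_\infty\le1/10\}$. On $\Omega$, the problem is feasible. The assumption on $T$ gives

$$\mathbb P(\Omega^c)\le2n\exp\Big(-\frac{T\bar\ell^2}{200v}\Big)\le\frac1{20n}.$$

We check three boundary conditions.

(a) If $h=3/2$, then on $\Omega$ we have $1\le b^\top x\le1.6\,\mathbf e^\top x$. So $\mathbf e^\top F\ge\frac58\mathbb P(\Omega)>1/2$.

(b) If $h=R$, then on $\Omega$ some portfolio $e_i/b_i$ with $b_i\ge R-1$ is feasible. Comparing objective values gives

$$\|x\|_1^2\le\frac{n\|C\|_\infty}{\lambda_{\min}(C)(R-1)^2}.$$

Also $\|x\|_1\le1$, and the law of $C$ does not depend on $\rho$. By dominated convergence, we can fix $R$ so that $\mathbf e^\top F<1/2$ for all $w$.

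(c) If $w_i=0$, then on $\Omega$ we have $1\le b^\top x\le R+0.1-10nR\,x_i$. So $F_i\le\frac1{10n}+\frac1{20n}<y^j_i$.

Put $t=\mathbf e^\top(y^j-F)_+$. By Brouwer's theorem, the continuous map

$$(h,w)\mapsto\Big(\operatorname{proj}_{[3/2,R]}\big(h+\mathbf e^\top F-\tfrac12\big),\ \frac{w+(y^j-F)_+}{1+t}\Big)$$

has a fixed point. By (a) and (b), its first coordinate is interior, so $\mathbf e^\top F=1/2=\mathbf e^\top y^j$. Its second coordinate satisfies $(y^j-F)_+=tw$, and (c) then forces $w>0$. If $t>0$, we would have $F<y^j$ in every component, although the two sums are equal. Hence $t=0$, which gives $F\ge y^j$ and then $F=y^j$. □

*Proof of Theorem 3.2* By Lemma A.1 and averaging over indices, some $j$ is exposed for the random matrix $C$ with probability at least $1/2$. By A2, this probability does not depend on $\rho$. For this $j$, choose $\rho$ by Lemma A.2, so that $\mathbb Ex=y^j$.

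Since $C$ is independent of $\hat\rho$, Lemma A.1 applies conditionally on $C$. It gives

$$\mathbb P(\|x-\mathbb Ex\|_1>\varepsilon)\ge\tfrac14.$$

By (1), $D(\rho,Q)\ge\varepsilon/4$, which is (7). □

## References

1. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
2. Best, M.J., Grauer, R.R.: On the sensitivity of mean-variance-efficient portfolios to changes in asset means: some analytical and computational results. Rev. Financ. Stud. **4**(2), 315–342 (1991)
3. Borell, C.: The Brunn–Minkowski inequality in Gauss space. Invent. Math. **30**, 207–216 (1975)
4. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
5. DeMiguel, V., Garlappi, L., Nogales, F.J., Uppal, R.: A generalized approach to portfolio optimization: improving performance by constraining portfolio norms. Manag. Sci. **55**(5), 798–812 (2009)
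6. El Karoui, N.: High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. Ann. Stat. **38**(6), 3487–3566 (2010)
7. Epasto, A., Mahdian, M., Mirrokni, V., Zampetakis, M.: Optimal approximation–smoothness tradeoffs for soft-max functions. In: Advances in Neural Information Processing Systems 33 (2020)
8. Fan, J., Zhang, J., Yu, K.: Vast portfolio selection with gross-exposure constraints. J. Am. Stat. Assoc. **107**(498), 592–606 (2012)
9. Guigues, V.: Sensitivity analysis and calibration of the covariance matrix for stable portfolio selection. Comput. Optim. Appl. (2011). doi:10.1007/s10589-009-9260-7
10. Jagannathan, R., Ma, T.: Risk reduction in large portfolios: why imposing the wrong constraints helps. J. Finance **58**(4), 1651–1683 (2003)
11. Ledoit, O., Wolf, M.: Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. J. Empir. Finance **10**, 603–621 (2003)
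12. Markowitz, H.: Portfolio selection. J. Finance **7**(1), 77–91 (1952)
13. Meyer, M., Woodroofe, M.: On the degrees of freedom in shape-restricted regression. Ann. Stat. **28**(4), 1083–1104 (2000)
14. Ovalle, D., Laird, C.D., Grossmann, I.E., Peña, J.: Fragility of minimum-variance portfolios. arXiv:2607.18624 (2026)
15. Palczewski, A., Palczewski, J.: Theoretical and empirical estimates of mean-variance portfolio sensitivity. Eur. J. Oper. Res. **234**(2), 402–410 (2014)
16. Pav, S.E.: Bounds on portfolio quality. arXiv:1409.5936 (2014)
17. Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Stat. **9**(6), 1135–1151 (1981)
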